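# On the choice of the twisting horizon in the simulation of level-crossing probabilities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider the probability that a scaled random walk crosses a positive, lower semicontinuous barrier during $[0,1]$. The steps are i.i.d. and centered, with an everywhere finite moment generating function. The most likely crossing time $\tau$ is assumed to be unique, with a most likely slope below the largest possible step. Dieker and Mandjes analyzed two estimators for this problem: one twists the steps until time $\tau$, and the other (sequential sampling) twists them until the barrier is hit. They asked which is better.

We show that efficiency of the first estimator implies efficiency of the second if $\tau\ge(2-\sqrt2)/4$, and that the second never has the worse exponent if $\tau\ge1/2$. Neither constant can be lowered. For every step distribution, there are barriers for which the first estimator is efficient and sequential sampling is exponentially worse than direct Monte Carlo.

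We also prove a lower bound for every rule for ending the twist, and show that a single coin toss attains it. If $\tau$ is at least an explicit threshold, sequential sampling is efficient whenever any rule is. Below that threshold, there are barriers for which only randomized rules are efficient.

*Mathematics Subject Classification:* Primary 65C05; secondary 60F10, 60G40.

*Keywords and Phrases:* Importance sampling, asymptotic efficiency, exponential twisting, sequential sampling, stopping times, level crossing.

## 1. Introduction

A standard way to simulate an unlikely excursion of a random walk is to draw its steps from an exponentially twisted distribution. Two decisions are involved: how strongly to twist, and for how long. Large deviation theory settles the first. For the second, the classical choice is to twist until the excursion has occurred, as in Siegmund (1976) and Lehtonen and Nyrhinen (1992).

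For a time-varying barrier there is a competing choice, namely to twist until the most likely crossing time $\tau$. Sadowsky (1996) studied both. We call them the *fixed horizon* and *sequential sampling*. Dieker and Mandjes (2003, Section 4) derived efficiency conditions for each and asked which is preferable. In their example, sequential sampling is efficient and the fixed horizon is not. The two procedures are also the subject of Dieker and Mandjes (2006). We recall that this article compares them as well, but we could not consult its text, so numbered statements below refer to the 2003 report.

Later work has mostly enlarged the class of samplers. Chan and Lai (2007) mix over the twist, and Dupuis and Wang (2004) adapt it to the state. Guyader and Touchette (2020) characterize the efficiency of a given change of measure through a joint large deviation principle. Song and Fellouris (2025) give necessary conditions for finite mixtures in exit problems. To our knowledge, none of this work optimizes over the time at which twisting ends.

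We study that choice for centered steps with an everywhere finite moment generating function, under the regularity conditions of Assumption 1 below. There are three results.

First, we bound from below the cost of every twisting horizon. The horizon may depend on the path, the barrier, the scaling parameter and external randomness, and it need not satisfy any large deviation principle. The bound is attained by tossing a coin between direct Monte Carlo and sequential sampling. This device is the defensive mixture of Hesterberg (1995); our contribution is its optimality.

Second, we determine when the coin is needed. Let $\tau_0$ be the Chernoff information between the twisted and the original step distribution, divided by twice the relative entropy of the former with respect to the latter. If $\tau\ge\tau_0$, sequential sampling is efficient as soon as any horizon is. For each $\tau<\tau_0$, there is a barrier for which the coin is efficient and every nonrandomized stopping rule is inefficient.

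Third, we answer the question of Dieker and Mandjes. Sequential sampling inherits efficiency from the fixed horizon, for all step distributions and barriers, precisely when
$$\tau\ \ge\ \frac{2-\sqrt2}{4}\approx0.146 .$$
Its exponent is at least as good, for all step distributions and barriers, precisely when $\tau\ge1/2$. For small $\tau$ it can lose to direct Monte Carlo, like the estimators in Glasserman and Wang (1997), even though the fixed horizon is efficient. All three results are proved for every moment of order $p\ge2$.

Section 2 introduces the model. Section 3 contains the lower bounds and the result on randomization. Section 4 compares the two procedures, and Section 5 discusses the scope of the results.

## 2. Preliminaries

### 2.1 The level-crossing problem

Let $Z_1,Z_2,\dots$ be i.i.d. real random variables. Put $\Lambda(\theta)=\log\mathbb Ee^{\theta Z_1}$, let $\Lambda^*$ be its convex conjugate, and let $\bar z=\operatorname{ess\,sup}Z_1$. Write $W_j=Z_1+\dots+Z_j$ and $\mathcal F_j=\sigma(Z_1,\dots,Z_j)$. The process $S_n$ on $[0,1]$ interpolates the values $S_n(j/n)=W_j/n$ linearly. Given a barrier $e$, the event of interest is
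$$A_n=\{S_n(t)\ge e(t)\text{ for some }t\in[0,1]\}.$$
For $t\in[0,1]$ and $b\in(0,\infty]$, define
$$g(t,b)=\sup_{\theta>0}\,[\theta b-t\Lambda(\theta)].$$
For centered steps this equals $t\Lambda^*(b/t)$ when $t>0$ and $b<\infty$, and it is infinite otherwise.

The following assumption is in force throughout.

**Assumption 1.**

*(i) $Z_1$ is centered and nondegenerate, and $\Lambda$ is finite on $\mathbb R$.*

*(ii) $e:[0,1]\to(0,\infty]$ is lower semicontinuous.*

*(iii) The function $t\mapsto g(t,e(t))$ has a unique minimizer $\tau$, and $a:=e(\tau)/\tau<\bar z$.*

Let $\alpha>0$ solve $\Lambda'(\alpha)=a$, and set
$$\lambda=\Lambda(\alpha),\qquad D=\Lambda^*(a)=\alpha a-\lambda,\qquad J=\tau D,\qquad m(t,b)=\alpha b-\lambda t .$$
Both $\lambda$ and $D$ are positive, so $0<\lambda/\alpha<a$.

We use some standard facts from Dembo and Zeitouni (1998, Sections 2.2 and 5.1). The function $\Lambda$ is nonnegative and strictly convex. Its conjugate grows superlinearly, is continuous on its domain, and is strictly increasing on $[0,\bar z)$. If $\bar z<\infty$, then $\Lambda^*(\bar z)=-\log P(Z_1=\bar z)$. Cramér's theorem gives
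$$\lim_{j\to\infty}\frac1j\log P(W_j\ge vj)=-\Lambda^*(v),\qquad 0<v<\bar z. \tag{2.1}$$
The convergence is locally uniform in $v$, because the functions are monotone and the limit is continuous.

By a *path* we mean a continuous function $x$ on $[0,1]$ with $x(0)=0$ and finitely many linear pieces. Put $I(x)=\int_0^1\Lambda^*(\dot x(u))\,du$. Mogul'skiĭ's theorem implies that $\liminf n^{-1}\log P(S_n\in O)\ge-I(x)$ for every set $O\ni x$ that is open in the supremum norm. We need a one-sided variant.

**Lemma 1.** *For every path $x$, every $t\in(0,1]$ and every $\delta>0$,*
$$\liminf_{n\to\infty}\frac1n\log P\big(S_n(t)\ge x(t),\ \|S_n-x\|_\infty<\delta\big)\ge-I(x).$$

*Proof.* Assume $I(x)<\infty$. Suppose first that $x$ has slope less than $\bar z$ on some subinterval of $[0,t]$. Raising this slope slightly gives paths in the open set $\{y:y(t)>x(t),\ \|y-x\|_\infty<\delta\}$ whose rates tend to $I(x)$. Mogul'skiĭ's theorem gives the claim.

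Otherwise $x$ has slope $\bar z$ throughout $[0,t]$. Require the first $\lceil nt\rceil$ steps to equal $\bar z$, which has probability $\exp(-\lceil nt\rceil\Lambda^*(\bar z))$, and apply Mogul'skiĭ's theorem to the remaining steps. □

### 2.2 Twisting horizons

Let $M_j=\exp(\alpha W_j-j\lambda)$. A *horizon* is a collection of nonnegative random variables $w_0,\dots,w_n$ with sum one, where $w_j$ is $\mathcal F_j$-measurable.

The associated sampler starts by drawing steps from the $\alpha$-twisted distribution. If it is still twisting after $j$ steps, it returns permanently to the original distribution with probability $w_j/(1-w_0-\dots-w_{j-1})$. The resulting law of $(Z_1,\dots,Z_n)$ has density
$$Y=\sum_{j=0}^nw_jM_j$$
with respect to $P$. Under this law, $\mathbf 1_{A_n}/Y$ is an unbiased estimator of $P(A_n)$. The horizon is *nonrandomized* if $w_j=\mathbf 1\{\sigma=j\}$ for a stopping time $\sigma\le n$, in which case $Y=M_\sigma$.

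Let $H$ be the first $j$ such that the barrier has been hit by time $j/n$, with $H=n$ if there is no such $j$. Three horizons play a special role:

- the *fixed horizon*, with $Y=M_{\lfloor n\tau\rfloor}$;
- *sequential sampling*, with $Y=M_H$;
- the *defensive horizon*, which is $0$ or $H$ according to a fair coin, with $Y=(1+M_H)/2$.

### 2.3 Asymptotic efficiency

Fix $p\ge2$ and write $k=p-1$. The $p$th moment of the estimator is $\mathbb E[\mathbf 1_{A_n}Y^{-k}]$, where $\mathbb E$ refers to the original measure. The *cost* of a sequence of horizons, one for each $n$, is
$$C=\limsup_{n\to\infty}\frac1n\log\frac{\mathbb E[\mathbf 1_{A_n}Y^{-k}]}{P(A_n)^p}.$$
Jensen's inequality gives $C\ge0$, and the horizon is called *$p$-efficient* if $C=0$. For $p=2$ this is the usual asymptotic efficiency, and $C$ is the exponential growth rate of the number of replications needed for a given relative error.

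We denote the costs of the three special horizons by $C_{\rm fix}$, $C_{\rm seq}$ and $C_{\rm def}$.

## 3. The efficiency of twisting horizons

### 3.1 Necessary and sufficient conditions

Define
$$\psi(t,\theta)=\int_0^1\Lambda\big(\theta\mathbf 1\{u\le t\}-k\alpha\mathbf 1\{u\le\tau\}\big)\,du$$
and
$$\begin{aligned}
R_{\rm fix}(t,b)&=\sup_{\theta>0}\,[\theta b-\psi(t,\theta)]-k\tau\lambda,\\
R_{\rm seq}(t,b)&=g(t,b)+k\,m(t,b),\\
R_{\rm def}(t,b)&=g(t,b)+k\,m(t,b)^+ .
\end{aligned}$$
Each of these functions is lower semicontinuous on $[0,1]\times(0,\infty]$, is nondecreasing in $b$, and equals $pJ$ at $(\tau,e(\tau))$. For $R_{\rm fix}$, the supremum at that point is attained by $\theta=p\alpha$. For each of the three, write $\underline R=\min_tR(t,e(t))$.

It is convenient to put
$$\varphi(v)=\Lambda^*(v)+k(\alpha v-\lambda),$$
so that $R_{\rm seq}(t,b)=t\varphi(b/t)$. For $t>0$ and $b<\infty$ we also have
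$$R_{\rm fix}(t,b)=\inf\{I(x)+k\,m(\tau,x(\tau)):\ x\text{ a path with }x(t)\ge b\}. \tag{3.1}$$
Indeed, by Jensen's inequality only paths with break points at $t$ and $\tau$ matter. As a function of $b\in\mathbb R$, the right side is proper and convex, and it is lower semicontinuous because $\Lambda^*$ is superlinear. Its conjugate is $\psi(t,\theta)+k\tau\lambda$ for $\theta\ge0$ and is infinite for $\theta<0$. Convex duality yields (3.1).

Call $t>0$ *visible* if $e(u)>u\,e(t)/t$ for all $u<t$.

**Theorem 1.** *We have $n^{-1}\log P(A_n)\to-J$. Moreover:*

*(a) Every sequence of horizons has cost $C\ge pJ-\underline R_{\rm def}$, and $C_{\rm def}=pJ-\underline R_{\rm def}$.*

*(b) $C_{\rm fix}=pJ-\underline R_{\rm fix}$.*

*(c) $C_{\rm seq}\ge pJ-R_{\rm seq}(t,e(t))$ for every visible $t$, and*
$$pJ-\max(\underline R_{\rm seq},0)\le C_{\rm seq}\le pJ-\underline R_{\rm seq}.$$

*Proof. Upper bounds.* Fix $0<\delta<\min e$ and let $G_n=\{\max_{i\le n}|Z_i|\le\delta n\}$. By Assumption 1(i), $P(G_n^c)$ decays faster than every exponential. On the other hand, $\mathbb EY^{-2k}\le\sum_j\mathbb EM_j^{-2k}$ grows at most exponentially. By the Cauchy–Schwarz inequality, $G_n^c$ makes a superexponentially small contribution to the moment.

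Let $b_j=\min\{e(t):(j-1)/n\le t\le j/n\}-\delta$. On $A_n\cap G_n\cap\{H=j\}$ we have $W_j\ge nb_j$, and hence $M_j\ge\exp(n\,m(j/n,b_j))$. Chernoff's bound gives $P(W_j\ge nb_j)\le\exp(-n\,g(j/n,b_j))$. For the sequential and the defensive horizon, this event therefore contributes at most
$$2^k\exp\big(-nR(j/n,b_j)\big), \tag{3.2}$$
with $R=R_{\rm seq}$ and $R=R_{\rm def}$ respectively. For the fixed horizon, bound the indicator of the event by $\exp(\theta(W_j-nb_j))$, use independence, and optimize over $\theta>0$. This gives (3.2) with $R=R_{\rm fix}$ and with $\tau$ replaced by $\lfloor n\tau\rfloor/n$.

Now sum over $j\le n$. The functions $R$ are lower semicontinuous jointly in $(t,b,\tau)$ and nondecreasing in $b$, and $e$ is lower semicontinuous. Compactness of $[0,1]$ therefore gives
$$\limsup_{n\to\infty}\frac1n\log\mathbb E[\mathbf 1_{A_n}Y^{-k}]\le-\min_tR(t,e(t)-\delta).$$
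For the same reasons, the right side tends to $-\underline R$ as $\delta\downarrow0$.

Without the factor $Y^{-k}$, this argument shows that $\limsup n^{-1}\log P(A_n)\le-J$. Lemma 1 with $x(u)=a\min(u,\tau)$ and $t=\tau$ gives the matching lower bound. This proves the first assertion and all upper bounds on the costs.

*Lower bound in (a).* Take $t$ with $g(t,e(t))<\infty$ and let $x(u)=e(t)\min(u/t,1)$, so that $I(x)=g(t,e(t))$. The function $u\mapsto m(u,x(u))$ starts at zero, is linear on $[0,t]$, and decreases afterwards. The event in Lemma 1 is contained in $A_n$, and on it every horizon satisfies
$$Y\le\max_jM_j\le\exp\big(n[m(t,e(t))^++\alpha\delta]\big).$$
Lemma 1 gives $C\ge pJ-R_{\rm def}(t,e(t))-k\alpha\delta$. Let $\delta\downarrow0$ and optimize over $t$.

*Lower bound in (b).* Let $x$ be any path with $x(t)\ge e(t)$. On the event in Lemma 1,
$$\frac1n\log M_{\lfloor n\tau\rfloor}\le m(\tau,x(\tau))+\alpha\delta+o(1).$$
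The claim follows from that lemma and (3.1).

*Lower bounds in (c).* Let $t$ be visible with $g(t,e(t))<\infty$, and take $x$ as in (a). For $0<\eta<t$, the lower semicontinuous function $e-x$ has a positive minimum on $[0,t-\eta]$. If $\delta$ is below that minimum, the event in Lemma 1 forces $t-\eta\le H/n\le t+1/n$. On that event,
$$\frac1n\log M_H\le m(t,e(t))+O(\eta+\delta+1/n).$$
Letting $n\to\infty$, $\delta\downarrow0$ and $\eta\downarrow0$ proves the first claim.

Finally, let $t$ attain $\underline R_{\rm seq}$ and put $v=e(t)/t$. Let $t'\le t$ be the first time with $e(t')\le vt'$. Then $t'$ is visible. Since $\varphi$ is nondecreasing on $[0,\infty)$,
$$R_{\rm seq}(t',e(t'))\le t'\varphi(v)\le\max(t\varphi(v),0).$$
The remaining inequality follows. □

**Corollary 1.** *A $p$-efficient horizon exists if and only if*
$$g(t,e(t))+(p-1)\big[\alpha e(t)-t\Lambda(\alpha)\big]^+\ge pJ\quad\text{for all }t\in[0,1]. \tag{3.3}$$
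*Sequential sampling is $p$-efficient if and only if (3.3) holds without the positive part.*

**Remark.** No other constant twist $\alpha'\ne\alpha$ is efficient with any horizon. The proof of (a), applied at $t=\tau$, bounds its cost from below by $k\tau\big(D-[\alpha'a-\Lambda(\alpha')]^+\big)>0$.

### 3.2 Relation with the conditions of Dieker and Mandjes

For $p=2$, the efficiency criterion in Theorem 1(b) is the dual form of Proposition 6 of Dieker and Mandjes (2003), without its continuity-set hypotheses. The criterion for sequential sampling is the sufficient condition of their Proposition 7. They prove a slightly weaker necessary condition for upper semicontinuous barriers, and the passage from $t$ to $t'$ above follows their proof.

We include (b) and (c) because our examples require them for lower semicontinuous barriers. Part (a) shows how far their sequential condition can be relaxed by any change of horizon: exactly by taking a positive part.

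### 3.3 The role of randomization

The defensive horizon protects against runs in which $M_j$ becomes exponentially small. One might hope to obtain the same protection by watching the walk and ending the twist when a run goes badly. The next bound limits what this can achieve. It uses a slow path along which stopping early is too costly for one crossing time and stopping late is too costly for another.

**Proposition 1.** *Suppose that $v:=e(1)<\lambda/\alpha$. Let $0<u_0<t<1$ and $b=e(t)$ satisfy $0<(b-vu)/(t-u)<\bar z$ for all $u\in[0,u_0]$. Then every sequence of nonrandomized horizons has cost*
$$C\ge pJ-\max\Big\{g(t,b),\ \ u_0\varphi(v)+g(t-u_0,b-vu_0),\ \ \Lambda^*(v)+ku_0(\alpha v-\lambda)\Big\}. \tag{3.4}$$

*Proof.* Let $\beta>0$ solve $\Lambda'(\beta)=v$, and let $P^\beta$ twist all steps by $\beta$. With $h_j=P(A_n\mid\mathcal F_j)$, every stopping time $\sigma\le n$ satisfies
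$$\mathbb E[\mathbf 1_{A_n}M_\sigma^{-k}]=\mathbb E^\beta\Big[h_\sigma\exp\big(-(\beta+k\alpha)W_\sigma+\sigma(\Lambda(\beta)+k\lambda)\big)\Big]. \tag{3.5}$$
Fix $\delta>0$ and let
$$B_n=\{vj\le W_j\le vj+\delta n\text{ for all }j\le n\}.$$

We first show that $P^\beta(B_n)\ge1/(4n)$ for large $n$, using the cyclic shift argument of Spitzer (1956). If $W_n\ge vn$, some cyclic shift of $(Z_i-v)_{i\le n}$ has nonnegative partial sums: start just after a minimal partial sum. Hence all the lower constraints hold with probability at least $P^\beta(W_n\ge vn)/n$, which is asymptotic to $1/(2n)$. The upper constraints fail with exponentially small probability.

On $B_n$, the exponential in (3.5) is at least
$$\exp\big(-\sigma\varphi(v)-(\beta+k\alpha)\delta n\big).$$
We next bound $h_j$ on $B_n$, writing $u=j/n$. By considering a crossing at time $1$, we obtain from (2.1) that, for large $n$ and all $j\le n$,
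$$h_j\ge P\big(W_{n-j}\ge v(n-j)\big)\ge\exp\big(-n[(1-u)\Lambda^*(v)+\delta]\big).$$
Bounded values of $n-j$ are covered because these probabilities are positive.

For $u\le u_0$, consider a crossing at time $t$ instead. It occurs if $W_{\lfloor nt\rfloor}\ge nb$ and the next step is nonnegative. The locally uniform convergence in (2.1) gives, for large $n$ and all such $j$,
$$h_j\ge P(Z_1\ge0)\,P\big(W_{\lfloor nt\rfloor-j}\ge nb-vj\big)\ge\exp\big(-n[g(t-u,b-vu)+\delta]\big).$$

Up to terms of order $\delta$, the integrand in (3.5) is thus at least $e^{-n\rho(\sigma/n)}$ on $B_n$, where
$$\rho(u)=\begin{cases}u\varphi(v)+g(t-u,b-vu),&u\le u_0,\\ \Lambda^*(v)+ku(\alpha v-\lambda),&u>u_0.\end{cases}$$
The first expression is convex in $u$ and the second is decreasing. Hence $\rho$ never exceeds the maximum in (3.4). Restrict (3.5) to $B_n$, let $n\to\infty$, and then let $\delta\downarrow0$. □

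**Theorem 2.** *Fix the step distribution and $\alpha>0$, and put*
$$\tau_0=\frac{\Lambda^*(\Lambda(\alpha)/\alpha)}{p\,\Lambda^*(\Lambda'(\alpha))}.$$

*(a) Suppose the barrier has twist $\alpha$ and most likely crossing time $\tau\ge\tau_0$. If any horizon is $p$-efficient, then so is sequential sampling.*

*(b) For each $\tau\in(0,\tau_0)$, there is a barrier with twist $\alpha$ and most likely crossing time $\tau$ for which the defensive horizon is $p$-efficient, while the costs of all sequences of nonrandomized horizons are bounded away from zero.*

*Proof.* (a) Suppose (3.3) holds. If $m(t,e(t))<0$ for some $t$, then $e(t)/t<\lambda/\alpha$, and
$$R_{\rm def}(t,e(t))=t\Lambda^*(e(t)/t)<\Lambda^*(\lambda/\alpha)=p\tau_0D\le pJ.$$
This contradicts (3.3). The positive part in (3.3) can therefore be dropped, and Corollary 1 applies.

(b) Let $a=\Lambda'(\alpha)$. Since $\tau<\tau_0$, there is a $v\in(0,\lambda/\alpha)$ with $\Lambda^*(v)=p\tau D$. Consider the barrier
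$$e(\tau)=a\tau,\qquad e(1)=v,\qquad e=\infty\text{ elsewhere}. \tag{3.6}$$
Assumption 1 holds because $g(1,v)=pJ>J$. Also $R_{\rm def}(1,v)=pJ$, so $C_{\rm def}=0$.

Apply Proposition 1 with $t=\tau$ and $b=a\tau$. Its slope condition holds for small $u_0$. The first term in the maximum is $J$, and the second tends to $J$ as $u_0\downarrow0$. The third is $pJ+ku_0(\alpha v-\lambda)<pJ$. A sufficiently small $u_0$ makes the bound (3.4) positive. □

**Remark.** The numerator of $\tau_0$ equals $-\min_{0\le x\le1}\log\mathbb EM_1^x$. This is the information of Chernoff (1952) between the twisted and the original step distribution, while $D$ is the relative entropy of the former with respect to the latter. Always $\tau_0<1/p$. For Gaussian steps, $\tau_0=1/(4p)$.

## 4. The fixed horizon versus sequential sampling

### 4.1 Sharp thresholds

Define
$$\tau_p=\frac12\Big(1-\sqrt{1-1/p}\Big),\qquad\text{so that}\qquad\frac1{\tau_p}=1+\big(\sqrt p+\sqrt k\big)^2 .$$
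In particular, $\tau_2=(2-\sqrt2)/4$.

**Theorem 3.** *For all step distributions and barriers satisfying Assumption 1:*

*(a) If $\tau\ge1/2$, then $C_{\rm seq}\le C_{\rm fix}$.*

*(b) If $\tau\ge\tau_p$ and the fixed horizon is $p$-efficient, then sequential sampling is $p$-efficient.*

*Both thresholds are sharp. For each $\tau\in(0,1/2)$, there are a two-point step distribution and a barrier with most likely crossing time $\tau$ such that $C_{\rm seq}>C_{\rm fix}$. If $\tau<\tau_p$, they can be chosen so that $C_{\rm seq}>C_{\rm fix}=0$.*

For $t>\tau$ we use the scaled variables $T=t/\tau$ and $y=b/\tau$. In these variables,
$$\begin{aligned}
R_{\rm fix}(t,b)/\tau&=\sup_{\theta>0}\,[\theta y-\Lambda(\theta-k\alpha)-(T-1)\Lambda(\theta)]-k\lambda,\\
R_{\rm seq}(t,b)/\tau&=\sup_{\theta>0}\,[(\theta+k\alpha)y-T\Lambda(\theta)]-kT\lambda .
\end{aligned} \tag{4.1}$$
The next lemma shows that sequential sampling can lose only at crossing times well beyond $\tau$.

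**Lemma 2.** *Let $t\in(0,1]$ and $0<b<\infty$, and suppose that $R_{\rm seq}(t,b)<R_{\rm fix}(t,b)$. Then:*

*(i) $t>\tau$ and $m(t,b)<0$;*

*(ii) if $g(t,b)\ge J$, then $t>2\tau$;*

*(iii) if $R_{\rm seq}(t,b)<pJ\le R_{\rm fix}(t,b)$, then $t>\tau/\tau_p$.*

*Proof.* (i) Use $x(u)=b\min(u/t,1)$ in (3.1). If $t\le\tau$, then $m(\tau,x(\tau))\le m(t,b)$. If $t>\tau$, then $m(\tau,x(\tau))=m(t,b)/T$, which is at most $m(t,b)$ when $m(t,b)\ge0$. In both cases we would have $R_{\rm fix}(t,b)\le R_{\rm seq}(t,b)$. Hence
$$T>1\quad\text{and}\quad\alpha y<T\lambda. \tag{4.2}$$

(ii) Suppose $T\le2$. By convexity, $\Lambda^*(y)\ge T\Lambda^*(y/T)\ge D$, so $y\ge a$. By (4.2), $y<Ta$. Thus $c:=y-(T-1)a$ lies in $[0,y/T]$.

Use in (3.1) the path with slope $c$ on $[0,\tau]$, slope $a$ on $[\tau,t]$ and slope zero afterwards. Since $k\ge1$,
$$\begin{aligned}
R_{\rm fix}(t,b)/\tau&\le\Lambda^*(c)+(T-1)D+k(\alpha c-\lambda)\\
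&\le T\Lambda^*(y/T)+k(T-1)D+k(\alpha c-\lambda)=R_{\rm seq}(t,b)/\tau .
\end{aligned}$$
This is a contradiction.

(iii) Put $\eta=pD-R_{\rm seq}(t,b)/\tau>0$ and $\varepsilon=\min\{D,\eta/(1+T)\}$. By (4.1), there is an $x>0$ such that, with $L=\Lambda(x\alpha)$,
$$x\alpha y>pD-\varepsilon+k\lambda+\Lambda((x-k)\alpha)+(T-1)L. \tag{4.3}$$
Taking $\theta=x\alpha$ in the second line of (4.1) gives
$$(x+k)\alpha y\le pD-\eta+kT\lambda+TL. \tag{4.4}$$

We first locate $x$. The tangent to $\Lambda$ at $\alpha$ yields
$$\Lambda(z\alpha)\ge z\lambda+(z-1)D,\qquad z\in\mathbb R. \tag{4.5}$$
Apply this with $z=x-k$ and with $z=x$. It shows that the right side of (4.3) is at least
$$xT\lambda-\varepsilon+D\,[x+(T-1)(x-1)].$$
By (4.2), the left side of (4.3) is less than $xT\lambda$. As $\varepsilon\le D$, this forces $x<1$. The right side of (4.3) also exceeds $k\lambda$, so $k<xT$. Consequently $(x+k)\varepsilon<x\eta$.

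Now eliminate $y$. Drop the nonnegative term $\Lambda((x-k)\alpha)$ from (4.3), multiply (4.3) by $x+k$, and multiply (4.4) by $x$. Compare the results, use $(x+k)\varepsilon<x\eta$, and divide by $k$. With $\Delta=x\lambda-L$, we obtain
$$(T-1)\Delta>pD+k\lambda-\frac{xL}{k}. \tag{4.6}$$

Strict convexity gives $\Delta>0$, and (4.5) gives $D\ge\Delta/(1-x)$. Since $L\ge0$ and $x<1\le k$,
$$k\lambda-\frac{xL}k=\frac{k\Delta}x+L\Big(\frac kx-\frac xk\Big)\ge\frac{k\Delta}x .$$
Divide (4.6) by $\Delta$ and apply the Cauchy–Schwarz inequality:
$$T-1>\frac p{1-x}+\frac kx\ge\big(\sqrt p+\sqrt k\big)^2 .$$
This is the claim. □

*Proof of Theorem 3.* Recall that $g(t,e(t))\ge J$ for all $t$, and that $R_{\rm seq}(t,e(t))=\infty$ if $t=0$ or $e(t)=\infty$. If $\tau\ge1/2$, Lemma 2(ii) gives $\underline R_{\rm seq}\ge\underline R_{\rm fix}$. If $\tau\ge\tau_p$ and $\underline R_{\rm fix}=pJ$, Lemma 2(iii) gives $\underline R_{\rm seq}=pJ$. Parts (a) and (b) now follow from Theorem 1.

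*Sharpness.* Let $Z_1=B-q$, where $B$ is Bernoulli with parameter $q=e^{-K}$. Fix $x\in(0,1)$ and take $\alpha=K/x$. As $K\to\infty$, the explicit formulas for the Bernoulli law give
$$\Lambda(\theta)=(\theta-K)^++O(1),\qquad\Lambda^*(v)=Kv+O(1),$$
uniformly for $\theta=O(K)$ and $0\le v\le1-q$. Furthermore,
$$a=\Lambda'(\alpha)\to1,\qquad D\sim K,\qquad\lambda\sim K(1-x)/x .$$

Put $T=1/\tau$, fix $y\in(1,T)$, and use the barrier (3.6) with $v=y\tau$. We have $g(1,v)/J\to y>1$ and $v<1$. For large $K$, Assumption 1 therefore holds and time $1$ is visible. Taking $\theta=K$ in the first line of (4.1), and evaluating $R_{\rm seq}$ directly, we find
$$\begin{aligned}
\liminf_{K\to\infty}R_{\rm fix}(1,v)/J&\ge y-k(1-x)/x,\\
\lim_{K\to\infty}R_{\rm seq}(1,v)/J&=y+k\,[\,y-T(1-x)]/x .
\end{aligned} \tag{4.7}$$
By Theorem 1,
$$C_{\rm fix}=\big(pJ-R_{\rm fix}(1,v)\big)^+,\qquad C_{\rm seq}\ge pJ-R_{\rm seq}(1,v).$$

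If $T>2$, choose $y\in(1,T-1)$. For small $x$, the second expression in (4.7) is smaller than both the first expression and $p$. Hence $C_{\rm seq}>C_{\rm fix}$ for large $K$.

If $T>1/\tau_p$, choose $x=\sqrt k/(\sqrt k+\sqrt p)$. At $y=1+k/x$, the first expression in (4.7) equals $p$. The second is less than $p$ precisely when
$$T>1+\frac kx+\frac p{1-x}=\frac1{\tau_p}.$$
This value of $y$ lies in $(1,T)$. Increasing it slightly and taking $K$ large gives $C_{\rm fix}=0<C_{\rm seq}$. □

Special step distributions are needed only to approach the thresholds. The failure itself occurs for every distribution, and it can be severe. For comparison, direct Monte Carlo has cost $kJ$.

**Proposition 2.** *Fix the step distribution, $\alpha>0$ and $c>0$. For all sufficiently small $\tau$, there is a barrier with twist $\alpha$ and most likely crossing time $\tau$ for which $C_{\rm fix}=0$ and $C_{\rm seq}>cJ$.*

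*Proof.* Since $\varphi(0)=-k\lambda<0$, there is a $v\in(0,a)$ with $\varphi(v)<0$. Choose $\theta>0$ with $\theta v>\Lambda(\theta)$, and use the barrier (3.6). As $\tau\downarrow0$ we have $J\to0$, whereas $g(1,v)=\Lambda^*(v)>0$ and
$$\liminf_{\tau\downarrow0}R_{\rm fix}(1,v)\ge\theta v-\Lambda(\theta)>0.$$
For small $\tau$, Assumption 1 thus holds and $C_{\rm fix}=0$. Time $1$ is visible, so $C_{\rm seq}\ge pJ-\varphi(v)$, which exceeds $cJ$ for small $\tau$. □

### 4.2 Examples

Take standard normal steps, $p=2$ and $\alpha=1$, so that $2J=\tau$. For $T\ge1$, (4.1) becomes
$$\frac{R_{\rm fix}}\tau=\frac{(y+1)^2}{2T}-1,\qquad\frac{R_{\rm seq}}\tau=\frac{y^2}{2T}+y-\frac T2 .$$

**Example 1 (the Gaussian threshold).** The first expression is at least $1$ exactly when $y\ge2\sqrt T-1$. The second increases with $y$, and at $y=2\sqrt T-1$ it equals
$$1-\frac{(T-1)(T-4\sqrt T+1)}{2T}.$$
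This is less than $1$ exactly when $T>7+4\sqrt3$. Together with Lemma 2(i), this shows that for Gaussian steps sequential sampling inherits efficiency for all barriers if and only if $\tau\ge7-4\sqrt3\approx0.072$.

For instance, let $e(1/16)=1/16$ and $e(1)=7/16$, with $e$ infinite elsewhere. Then $C_{\rm fix}=0$ and $C_{\rm seq}=15J/16$.

**Example 2 (no stopping rule combines the two procedures).** Let
$$e(0.01)=0.01,\qquad e(0.05)=0.03,\qquad e(1)=0.2,$$
with $e$ infinite elsewhere. Then $\tau=0.01$, and the later dates correspond to $(T,y)=(5,3)$ and $(100,20)$.

If the third date is removed, sequential sampling is efficient, because $R_{\rm seq}/\tau=1.4$ at the second date. If the second date is removed, the fixed horizon is efficient, because $R_{\rm fix}/\tau=1.205$ at the third date. With all three dates, the defensive horizon is efficient, since $R_{\rm def}/\tau$ takes the values $1$, $1.4$ and $2$.

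Now apply Proposition 1 with $v=0.2$, $t=0.05$ and $u_0=0.036$. Here $\varphi(v)=-0.28$. Divided by $\tau$, the three terms in (3.4) are
$$0.9,\qquad\frac{2.28^2}{2.8}-1.008<0.85,\qquad0.92 .$$
Every sequence of nonrandomized horizons therefore has cost at least $0.08\,\tau=0.16\,J$.

**Remark.** All our examples can be made finite and continuous. Each is finite only at dates $t_i$, with heights $b_i$ satisfying $0<b_i/t_i<\bar z$. At these points the suprema defining $g$ and $R_{\rm fix}$ are attained. Hence each $R\in\{g,R_{\rm fix},R_{\rm seq},R_{\rm def}\}$ satisfies
$$R(t,b)\ge R(t_i,b_i)+c_1(b-b_i)-c_2|t-t_i|,\qquad b\ge b_i,$$
for some $c_1,c_2>0$. Replace $e$ by $\min_i(b_i+\kappa|t-t_i|)$ with $\kappa$ large. The values at the dates, the minima $\underline R$ and the unique minimizer $\tau$ are unchanged, and time $1$ remains visible. All bounds used in the examples continue to hold.

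## 5. Discussion

Among samplers that use one twist and switch it off once, the defensive horizon has the smallest possible cost for every barrier satisfying Assumption 1. It requires no more information than sequential sampling. Theorems 2 and 3 identify when the coin can be omitted. In particular, if $p=2$ and the most likely crossing lies in the second half of the interval, sequential sampling is efficient whenever any horizon is.

The lower bounds concern this class of samplers only. When (3.3) fails, efficiency requires leaving the class, for example by mixing twists as in Chan and Lai (2007) or adapting them as in Dupuis and Wang (2004). The bounds are also statements about moments. As Bai et al. (2021) show, an estimator with a large variance can still be accurate with high probability.

We have not determined the exact cost of the best nonrandomized horizon. Identity (3.5) expresses this as an optimal stopping problem, and Proposition 1 bounds its value using a single straight path. Curved paths may give a larger bound.
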